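\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\pDA}{\pi_\beta^{\mathrm{DA}}}
\newcommand{\pG}{\pi_\beta^{\mathrm{G}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Hd}{H_{\mathrm{dim}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}

\begin{document}

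\title{The Digital Annealer's Algorithm in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At a fixed temperature, the stationary distribution of the Digital Annealer's Algorithm differs in general from the Gibbs distribution. We ask whether this is only a finite-size effect for Ising models with $n$ spins and bounded cavity fields. We show that the stationary distribution is always locally Gibbsian in the limit, that its relative entropy is $o(n)$ on lattice boxes and planar graphs at every temperature, and that its total variation error vanishes when the Metropolis dynamics relaxes in $o(n)$ sweeps. Our main result is that the answer is nevertheless negative. For any compact range of positive temperatures, we construct Ising models on which the Metropolis dynamics mixes in polynomial time, while the Digital Annealer spends almost all of its time in a set of exponentially small Gibbs probability.
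\end{abstract}

\maketitle

\section{Introduction}

Many problems in combinatorial optimization and statistical inference can be phrased in terms of an Ising Hamiltonian, and a growing number of dedicated machines treat them by simulating thermal fluctuations. Such a machine has a parameter called the temperature. Whenever one uses it as a sampler, or predicts its behavior from the phase diagram of the model, one assumes that a long run at a fixed value of this parameter reproduces thermal equilibrium, at least macroscopically.

For the Metropolis algorithm \cite{Met} the assumption holds exactly, by detailed balance. The rejection-free algorithm of Bortz, Kalos and Lebowitz \cite{BKL} skips the unsuccessful trials and flips one spin per step, chosen with probability proportional to its acceptance probability. Its stationary distribution is the Gibbs distribution reweighted by the total acceptance rate. If the cavity fields are bounded, this changes every probability by at most a constant factor.

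The Digital Annealer's Algorithm (DA), described by Aramon et al.\ \cite{Aramon}, tests all spins in parallel and flips one of those that pass. Fukushima-Kimura, Kawamoto, Noda and Sakai \cite{FKNS} formulated it as a Markov chain, characterized the cooling schedules that lead to the ground states, and showed that its stationary distribution is not the Gibbs distribution for any interacting ferromagnet without external field. More recently, Fukushima-Kimura and Sakai \cite{FS} expressed the stationary distribution through spanning trees, found its zero-temperature limit and a criterion for reversibility, and proved that the DA has the same virtual energy as the Metropolis dynamics. These results concern a fixed finite system. To our knowledge, it has not been asked whether the discrepancy remains visible when the temperature is fixed and the number $n$ of spins grows.

One would expect it to disappear, since the spin-flip probabilities of the DA agree with those of the rejection-free algorithm up to a factor $1+O(1/n)$. General perturbation theory does not decide the matter. Entrywise bounds involve the number of states \cite{OC} or hitting probabilities of individual states \cite{TVW}, and Wasserstein or Stein-type comparisons \cite{BN,RS} rely on quantitative ergodicity of the unperturbed chain.

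In this paper, we show that the expectation is correct locally, on lattices, and under fast relaxation, but false in general. The positive results come from a quantitative form of Holley's free energy method \cite{Holley}, and they say that the stationary distribution is locally stationary in the spirit of Liu et al.\ \cite{LMRRW}. The counterexample is an explicit Ising model that works as a motor attached to a train of gears. It borrows the ring model of \cite{BLS}, the idea of a geometric stochastic pump \cite{SN}, and the Gaussian decomposition of the Gibbs distribution as used by Bauerschmidt and Bodineau \cite{BB}. The principle that a very weak bias can drive a long reversible mechanism is familiar from Brownian computers \cite{Bennett}. In our case there is no external drive, and the bias comes from the parallel trial itself.

\section{Digital Annealer's Algorithm at a fixed temperature}

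Let $G=(V,E)$ be a finite simple graph with $n$ vertices, and let $\Omega=\{-1,+1\}^V$. We consider Hamiltonians
\begin{equation}\label{eq:H}
H(\sigma)=-\frac12\sum_{x,y\in V}J_{x,y}\sigma_x\sigma_y-\sum_{x\in V}h_x\sigma_x ,
\end{equation}
where $J$ is symmetric and vanishes off the edges. At inverse temperature $\beta$, the Gibbs distribution is $\pG\propto e^{-\beta H}$. We assume that
\begin{equation}\label{eq:K}
\beta\Big(\sum_{y\in V}|J_{x,y}|+|h_x|\Big)\le K\qquad\text{for every }x\in V,
\end{equation}
where $K$ is arbitrary but independent of $n$. This covers lattice and Curie--Weiss models at every positive temperature.

Write $\sigma^x$ for the configuration $\sigma$ with the spin at $x$ reversed, and put
\[
\nabla_xf(\sigma)=f(\sigma^x)-f(\sigma),\qquad p_x(\sigma)=\min\{1,e^{-\beta\nabla_xH(\sigma)}\},\qquad \Lambda(\sigma)=\sum_{x\in V}p_x(\sigma).
\]
In one step of the DA, each vertex $x$ becomes eligible independently with probability $p_x(\sigma)$. A uniformly chosen eligible spin is then flipped, if there is one. As in \cite{FKNS,FS}, no dynamic offset is used. Since $1/(1+j)=\int_0^1(1-t)^j\,dt$, the spin-flip probabilities are
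\begin{equation}\label{eq:P}
P_\beta^{\mathrm{DA}}(\sigma,\sigma^x)=p_x(\sigma)R_x(\sigma),\qquad R_x(\sigma)=\int_0^1\prod_{y\ne x}\big(1-tp_y(\sigma)\big)\,dt .
\end{equation}
We denote the unique stationary distribution by $\pDA$.

We write $m[f]$ for the expectation of $f$ under $m$, and $\KL(m\,|\,m')=m[\log(m/m')]$ for the relative entropy. The relaxation time $\trel$ of the Metropolis dynamics, measured in sweeps of $n$ steps, is the least constant such that $\Var_{\pG}(f)\le\frac12\trel\sum_x\pG[p_x(\nabla_xf)^2]$ for all $f$.

\begin{theorem}\label{thm:pos}
Under \eqref{eq:K}, the following statements hold with a constant $C$ that depends only on $K$.
\begin{enumerate}[label=(\alph*)]
\item If $A\subseteq V$ induces a subgraph whose components have at most $\ell$ vertices, then
\[
\pDA\bigg[\log\frac{\pDA(\sigma_A\mid\sigma_{V\setminus A})}{\pG(\sigma_A\mid\sigma_{V\setminus A})}\bigg]\le\frac{C^\ell}{n}
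\qquad\text{and}\qquad
\KL(\pDA\,|\,\pG)\le C|V\setminus A|+\frac{C^\ell}{n}.
\]
\item We have $\|\pDA-\pG\|_{\mathrm{TV}}\le C\sqrt{\trel/n}$.
\end{enumerate}
\end{theorem}

By (a), the conditional law of any fixed number of spins is asymptotically Gibbsian, on every graph and at every temperature. Now let $\ell$ be a small multiple of $\log n$. Cutting a cubic box of $\mathbb Z^d$ into cubes gives $\KL(\pDA\,|\,\pG)=O(n/(\log n)^{1/d})$, and the separator theorem \cite{LT} gives $O(n/\sqrt{\log n})$ on planar graphs. By the entropy inequality
\begin{equation}\label{eq:entropy}
\pDA(B)\log\frac1{\pG(B)}\le\KL(\pDA\,|\,\pG)+\log2,
\end{equation}
an event of Gibbs probability $e^{-cn}$ on such graphs has vanishing probability for the DA. The rate $n^{-1/2}$ in (b) is attained, see Example \ref{ex:sharp}.

Our main result shows that these global conclusions fail on general graphs, even when the Metropolis dynamics mixes in polynomial time. It is proved in Sections \ref{sec:gears} and \ref{sec:proof}.

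\begin{theorem}\label{thm:main}
Let $0<\beta_1\le\beta_2<\infty$. There are positive constants $K,C,c$ and a sequence of Hamiltonians \eqref{eq:H} with $n\to\infty$ such that, for every $\beta\in[\beta_1,\beta_2]$, condition \eqref{eq:K} and the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For all large $n$, we have $\trel\le n^C$.
\item For every $s>0$ there are $c_s>0$ and sets $B\subseteq\Omega$ such that, for all large $n$,
\[
\pDA(B)\ge1-s\qquad\text{and}\qquad\pG(B)\le e^{-c_sn}.
\]
In particular, $\|\pDA-\pG\|_{\mathrm{TV}}\to1$ and $\KL(\pDA\,|\,\pG)\ge cn$ for all large $n$.
\item There are sets $A$ of at least $cn$ vertices whose magnetization $\bar\sigma_A=|A|^{-1}\sum_{x\in A}\sigma_x$ satisfies
\[
\lim\pG(\bar\sigma_A\ge c)=1\qquad\text{and}\qquad\liminf\pDA(\bar\sigma_A\le-c)\ge c .
\]
\end{enumerate}
\end{theorem}

Under \eqref{eq:K}, every probability measure has relative entropy $O(n)$ with respect to $\pG$. The order in (b) is therefore the largest possible.

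\section{Local equilibrium}

From now on we abbreviate $\mu=\pG$ and $\pi=\pDA$. Positive constants $c,C$ may change from line to line, and in this section they depend only on $K$. Note that $e^{-2K}\le p_x\le1$ and that $\mu(\sigma)p_x(\sigma)=\mu(\sigma^x)p_x(\sigma^x)$. Let $R(\sigma)=\int_0^1\prod_{y\in V}(1-tp_y(\sigma))\,dt$.

\begin{prop}\label{prop:rates}
We have $c/n\le R\le C/n$ and $R(\sigma^x)/R(\sigma)=1+O(1/n)$. Moreover, $R_x=(1+\vep_x)R$, where
\begin{equation}\label{eq:eps}
0\le\vep_x=\frac{p_x}{\Lambda}+O(n^{-2}).
\end{equation}
\end{prop}

\begin{proof}
For $u\in[0,1]$ we have $e^{-u}(1-u^2)\le1-u\le e^{-u}$, so that
\[
e^{-t\Lambda}(1-nt^2)\le\prod_y(1-tp_y)\le e^{-t\Lambda}.
\]
Since $\Lambda\ge cn$, this gives $R=\Lambda^{-1}+O(n^{-2})$. Clearly $R\ge1/(n+1)$. In the same way,
\[
R_x-R=p_x\int_0^1t\prod_{y\ne x}(1-tp_y)\,dt=p_x\Lambda^{-2}+O(n^{-3}).
\]
Finally, \eqref{eq:K} implies $|\nabla_x\Lambda|\le1+4K$.
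\end{proof}

Let $\nu$ be the probability measure proportional to $R\pi$, and put $\rho=\nu/\mu$. Then $c\nu\le\pi\le C\nu$, and stationarity of $\pi$ means that
\begin{equation}\label{eq:stat}
\nu\Big[\sum_xp_x(1+\vep_x)\nabla_xu\Big]=0\qquad\text{for every }u:\Omega\to\mathbb R .
\end{equation}
The \emph{flux} from $\sigma$ to $\sigma^x$ is $\nu(\sigma)p_x(\sigma)(1+\vep_x(\sigma))$. Let $Q(B)$ be the total flux out of a set $B$, so that $Q(B)=Q(\Omega\setminus B)$. We define the Dirichlet form of a function $F$ and the Fisher information of a probability measure $m$ by
\[
\cD(F)=\sum_x\mu[(\nabla_xF)^2],\qquad\cI(m)=\cD\big(\sqrt{m/\mu}\big).
\]

\begin{prop}\label{prop:fisher}
For every $B\subseteq\Omega$,
\begin{equation}\label{eq:fisherB}
\cD(\one_B\sqrt\rho)\le\frac Cn\,\nu(B)+Cn^2Q(B).
\end{equation}
In particular, $\cI(\nu)\le C/n$ and $\cI(\pi)\le C/n$.
\end{prop}

\begin{proof}
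Stationarity gives $\nu(\sigma)\ge\nu(\sigma^x)/(Cn)$, whence $|\log\rho|\le Cn^2$. Apply \eqref{eq:stat} to $u=\one_B\log\rho$. The edges of the hypercube $\Omega$ that leave $B$ contribute at most $Cn^2Q(B)$.

Consider an edge inside $B$ at whose ends $\rho$ takes the values $\rho_-\le\rho_+$, and let $D=\sqrt{\rho_+}-\sqrt{\rho_-}$. Its contribution is at most its weight $\mu p_x$ times
\[
-\Big(\rho_+-\rho_--\frac Cn\rho_-\Big)\log\frac{\rho_+}{\rho_-}\le-4D^2+\frac{2C}n\sqrt{\rho_-}\,D\le-3D^2+\frac{C^2}{n^2}\rho_- .
\]
Summation bounds the part of $\cD(\one_B\sqrt\rho)$ that comes from edges inside $B$. The remaining part is at most $CQ(B)$. This proves \eqref{eq:fisherB}, and $B=\Omega$ gives $\cI(\nu)\le C/n$. The ratio $\pi/\nu$ is bounded and changes by a factor $1+O(1/n)$ along each edge, so $\cI(\pi)\le C\cI(\nu)+C/n$.
\end{proof}

We will use several times that, for any probability measure,
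\begin{equation}\label{eq:elem}
\EE\big|F^2-\EE F^2\big|\le3\sqrt{\Var(F)\,\EE F^2}.
\end{equation}
To see this, apply the Cauchy--Schwarz inequality to $(F-F')(F+F')$, where $F'$ is an independent copy of $F$.

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $F=\sqrt{\pi/\mu}$. Given $\sigma_{V\setminus A}$, the measure $\mu$ is a product over the components of $A$. Each factor has a density between $e^{-2K\ell}$ and $e^{2K\ell}$ with respect to the uniform distribution. By bounded perturbation \cite{HS} and tensorization, the conditional measure satisfies a logarithmic Sobolev inequality with constant $C^\ell$. Applying it to $F$ and averaging over $\sigma_{V\setminus A}$, we bound the first quantity in (a) by $C^\ell\cI(\pi)$. The second inequality follows from the chain rule, because $\mu(\sigma_{V\setminus A})\ge(1+e^{2K})^{-|V\setminus A|}$. Part (b) follows from \eqref{eq:elem} and $\Var_\mu(F)\le\trel\,\cI(\pi)$.
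\end{proof}

\begin{example}\label{ex:sharp}
Take $n/2$ disjoint pairs of spins, each with coupling $J>0$ and no field. Then $\trel=O(1)$. Let $j$ be the number of pairs that disagree, and let $x$ belong to a pair that agrees. By \eqref{eq:P},
\[
\frac{R_x(\sigma)}{R_x(\sigma^x)}=1+(1-e^{-2\beta J})\frac{\int_0^1t\,Y_j(t)\,dt}{\int_0^1(1-t)Y_j(t)\,dt},
\]
where $Y_j(t)$, the product of $1-tp_y$ over the other pairs, depends on $\sigma$ only through $j$. Hence the DA is reversible, and $\pi/\mu=e^{f(j)}$ with $c/n\le f(j+1)-f(j)\le C/n$. Under $\mu$, the variable $j$ is binomial with standard deviation of order $\sqrt n$. Therefore $\|\pi-\mu\|_{\mathrm{TV}}\ge c/\sqrt n$.
\end{example}

\section{A gear train of spins}\label{sec:gears}

We now construct the Hamiltonians of Theorem \ref{thm:main}. By rescaling $H$, we may assume that $\beta_1=1$. We fix a large $h$, then a small $\kappa>0$, and then a much smaller $\lambda>0$, all depending only on $\beta_2$. All estimates are uniform in $\beta\in[1,\beta_2]$. Constants may depend on $\kappa$ and $\lambda$, except in estimates that display these parameters. For a large integer $N$, let
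\[
k=\lceil2\log_3N\rceil,\qquad N_j=\big\lfloor N/(j+3)^2\big\rfloor\quad(0\le j<k),\qquad N_k=N .
\]
Thus $3^k\ge N^2$, $N_{j-1}\le2N_j$ and $N_j\ge cN/k^2$. Let $\mathbb A_j$ be the set of the $N_j$ multiples of $2\pi/N_j$ on the circle.

Each vertex $x$ carries a real linear form $\ell_x$ in $z=(z_0,\dots,z_k)\in\mathbb C^{k+1}$. There are three kinds of vertices.
\begin{itemize}
\item For $0\le j\le k$, \emph{ring $j$} has one vertex for each $\varphi\in\mathbb A_j$, with $\ell_x(z)=\re(z_je^{-i\varphi})$.
\item For $0\le j<k$, \emph{link $j$} has one vertex for each $\varphi\in\mathbb A_j$, with $\ell_x(z)=\kappa\re(z_je^{-i\varphi}-z_{j+1}e^{-3i\varphi})$.
\item For each $\varphi\in\mathbb A_k$ there is a \emph{dimer}, that is, a pair $(x,y)$ with $\ell_x(z)+i\ell_y(z)=\kappa z_ke^{-i\varphi}$.
\end{itemize}
The number $n$ of vertices is of order $N$. Write $\ell_x(z)=\re\sum_j\overline{\xi_{x,j}}\,z_j$ and $S_j(\sigma)=\sum_x\xi_{x,j}\sigma_x$, and define
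\begin{equation}\label{eq:model}
H=-\sum_{j=0}^k\frac{2|S_j|^2}{N_j}-\lambda\re S_0+\Hd,\qquad
\Hd(\sigma)=-\sum_{\text{dimers }(x,y)}\big(\sigma_x\sigma_y+h\sigma_x+(h+1)\sigma_y\big).
\end{equation}
Up to an additive constant, this has the form \eqref{eq:H}. Each $x$ has at most two nonzero coefficients $\xi_{x,j}$, which have modulus at most one, and $\sum_x|\xi_{x,j}|\le6N_j$. Hence \eqref{eq:K} holds.

Let us describe the mechanism informally. Each ring magnetizes in some direction $\theta_j$, and link $j$ enforces $\theta_{j+1}\approx3\theta_j$. Under $\mu$, the term $\lambda\re S_0$ pins $\theta_0$ at zero with a force of order $n$. We call ring $k$ together with the dimers the \emph{motor}. The correction \eqref{eq:eps} exerts a torque of order one on the motor, and the gears multiply it by $3^k\gg n$. This overcomes the pinning, so $\theta_0$ turns forever. In this section we show that the gears stay engaged, and in the next one that they turn.

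Give $\mathbb C^{k+1}$ the Euclidean norm $\|z\|^2=\sum_jN_j|z_j|^2/(4\beta)$. The gradient $\nabla$, the Hessian $\nabla^2$ and the Lebesgue measure $dz$ refer to this norm. Define $a_x$ by $\langle a_x,z\rangle=\ell_x(z)$, so that
\begin{equation}\label{eq:a}
\max_x\|a_x\|\le Ck/\sqrt n,\qquad\sum_x\|a_x\|^2\le Ck .
\end{equation}
With $\zeta(\sigma)=(\beta\lambda,0,\dots,0)+\sum_x\sigma_xa_x$, we have $\mu\propto\exp(\frac12\|\zeta\|^2-\beta\Hd)$.

Given $\sigma$, let $z$ be $\zeta(\sigma)$ plus an independent standard Gaussian vector. If $\sigma$ has law $m$, we denote the law of $z$ by $\bar m$. Its Lebesgue density is at most one. We say that $\sigma$ and $z$ are \emph{close} if $\|z-\zeta(\sigma)\|\le\log n$. Given $\sigma$, this has probability $1-o(1)$. When $m=\mu$, the conditional law of $\sigma$ given $z$ is
\[
\mu_z(\sigma)=\frac1{Z(z)}\exp\Big(\sum_x\ell_x(z)\sigma_x-\beta\Hd(\sigma)\Big).
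\]
This is a product measure over \emph{blocks}, a block being a dimer or a single ring or link vertex. Moreover, $\bar\mu(dz)=e^{-\Phi(z)}dz$, where
\[
\Phi(z)=\tfrac12\|z\|^2-\tfrac14\lambda N_0\re z_0-\log Z(z)+\text{const}.
\]

Small Fisher information forces $z$ to be an approximate local minimum of $\Phi$. To state this, let
\[
\cG=\big\{z:\ \|\nabla\Phi(z)\|\le k,\ \ \nabla^2\Phi(z)\ge-n^{-1/10}\,\mathrm{Id}\big\}.
\]

\begin{prop}\label{prop:soft}
Let $\sigma$ have a law $m$ with $\cI(m)\le n^{-1/2}$. Then, uniformly in $m$, the law of $(\sigma,z)$ is within $o(1)$ of $\mu_z(d\sigma)\bar m(dz)$ in total variation, and $\bar m(\cG)=1-o(1)$.
\end{prop}

\begin{proof}
Let $F=\sqrt{m/\mu}$, $\bar F(z)^2=\mu_z[F^2]$ and $\cD_z=\sum_x\mu_z[(\nabla_xF)^2]$. Then $\bar m=\bar F^2\bar\mu$ and $\bar\mu[\cD_z]=\cI(m)$. The law of each block is within a constant factor of a product measure, so it satisfies a Poincar\'e inequality uniformly in $z$. By tensorization,
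\begin{equation}\label{eq:prod}
\Var_{\mu_z}(F)\le C\cD_z .
\end{equation}
By \eqref{eq:elem}, the total variation distance in the statement is at most $C\bar\mu[\bar F\sqrt{\cD_z}]\le C\sqrt{\cI(m)}$.

Next, $\nabla\bar F^2=\sum_x\Cov_{\mu_z}(F^2,\sigma_x)\,a_x$. Conditioning on the other blocks and applying \eqref{eq:elem} in the block of $x$, we get
\[
\Cov_{\mu_z}(F^2,\sigma_x)^2\le C\bar F^2\sum_{y\text{ in the block of }x}\mu_z[(\nabla_yF)^2].
\]
Together with \eqref{eq:a}, this gives $\bar m[\|\nabla\log\bar F^2\|^2]\le Ckn^{-1/2}$. For a locally Lipschitz vector field $W$ that grows polynomially, together with its derivative, integration by parts yields
\begin{equation}\label{eq:ibp}
\bar m\big[\langle W,\nabla\Phi\rangle-\dv W\big]=\bar m\big[\langle W,\nabla\log\bar F^2\rangle\big]\le C\sqrt k\,n^{-1/4}\,\bar m\big[\|W\|^2\big]^{1/2}.
\end{equation}

The Hessian $\nabla^2\Phi$ is the identity minus the covariance matrix of $\sum_x\sigma_xa_x$ under $\mu_z$. Its trace is therefore at most $2k+2$, and the choice $W=\nabla\Phi$ gives $\bar m[\|\nabla\Phi\|^2]\le Ck$.

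In the Frobenius norm, $\nabla^2\Phi$ is bounded by $Ck$ and has Lipschitz constant at most $C\sum_x\|a_x\|^3\le Ck^2/\sqrt n$. The same holds for its negative part $\Pi\ge0$, since $\Pi$ is the projection of $-\nabla^2\Phi$ onto a convex cone. For $W=\Pi\nabla\Phi$ we have $\langle W,\nabla\Phi\rangle\ge0$ and
\[
\dv W=-\|\Pi\|_{\mathrm F}^2+O(k^Cn^{-1/2})\|\nabla\Phi\|
\]
almost everywhere. So \eqref{eq:ibp} gives $\bar m[\|\Pi\|_{\mathrm F}^2]\le k^Cn^{-1/4}$. Markov's inequality completes the proof.
\end{proof}

Let us now describe $\Phi$. Write $z_j=r_je^{i\theta_j}$, and let $\delta_j\in(-\pi,\pi]$ represent $\theta_{j+1}-3\theta_j$. Replacing the sums over $\mathbb A_j$ by integrals turns $\Phi$ into
\begin{equation}\label{eq:Phihat}
\hat\Phi=\sum_{j\le k}N_jU_1(r_j)+\sum_{j<k}N_jU_2(r_j,r_{j+1},\delta_j)+NU_3(r_k)-\tfrac14\lambda N_0r_0\cos\theta_0+\text{const},
\end{equation}
where $U_3$ is the contribution of the dimers and
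\begin{align*}
U_1(r)&=\frac{r^2}{8\beta}-\int_0^{2\pi}\log\cosh(r\cos\varphi)\,\frac{d\varphi}{2\pi},\\
U_2(r,r',\delta)&=-\int_0^{2\pi}\log\cosh\big(\kappa r\cos\varphi-\kappa r'\cos(3\varphi+\delta)\big)\,\frac{d\varphi}{2\pi}.
\end{align*}
The sum of a smooth periodic function over $\mathbb A_j$ differs from $N_j$ times its mean by $O(1/N_j)$. Hence, as long as $\max_jr_j$ is bounded, $\Phi-\hat\Phi$ and its first two partial derivatives in the variables $z_j$ are $O(k^3/n)$.

The function $U_1'(r)/r$ has a positive derivative on $(0,\infty)$ and increases from $\frac1{4\beta}-\frac12<0$ to $\frac1{4\beta}$. The critical points of $z_j\mapsto U_1(r_j)$ are thus a nondegenerate maximum at the origin and a circle $r_j=\bar r$, with $U_1''(\bar r)>0$. As functions of the $z_j$, both $U_2$ and $U_3$ have first and second derivatives $O(\kappa)$. From $\log\cosh u=u^2/2-u^4/12+O(u^6)$ we obtain, in $C^2$ for $r,r'$ in a compact subset of $(0,\infty)$,
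\begin{equation}\label{eq:U2}
U_2=U(r,r')-\frac{\kappa^4}{24}r^3r'\cos\delta+O(\kappa^6),\qquad U=O(\kappa^2).
\end{equation}
Since $U_2$ is even and periodic in $\delta$, it follows that
\begin{equation}\label{eq:U2'}
\partial_\delta U_2=\frac{\kappa^4}{24}r^3r'\big(1+O(\kappa^2)\big)\sin\delta .
\end{equation}

Fix $\Delta\in(0,\bar r/4)$, independent of $\kappa$, such that $U_1''\ge c$ on $[\bar r-\Delta,\bar r+\Delta]$. For small $\kappa$, the function $U_1+U_3$ has a unique critical point $r_*$ in this interval. For $0<t\le2$, define the tube and the angle
\[
\cT_t=\{z:\ |r_j-\bar r|\le t\Delta\text{ and }|\delta_j|\le t\text{ for all }j\},\qquad
\Theta=\theta_0+\sum_{j<k}3^{-j-1}\delta_j\in\mathbb R/2\pi\mathbb Z .
\]
Both $(\theta_0,r,\delta)$ and $(\Theta,r,\delta)$ identify $\cT_t$ with the product of a circle and a box. We have
\begin{equation}\label{eq:theta}
\theta_j=3^j\Theta-\sum_{j\le l<k}3^{j-l-1}\delta_l,\qquad\text{and in particular}\qquad\theta_k=3^k\Theta .
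\end{equation}
Let $\Phi_*(\Theta)$ be the minimum of $\hat\Phi$ over the slice of $\cT_1$ with the given value of $\Theta$.

\begin{prop}\label{prop:land}
For large $n$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item We have $\cG\subseteq\cT_{1/4}$. Uniformly on $\cG$, $r_k=r_*+o(1)$ and $|\Theta-\theta_0|\le\frac1{10}|\sin\theta_0|+o(1)$.
\item On $\cT_1$, the Hessian of $\hat\Phi$ in the coordinates $(r,\delta)$ is at least $cn/k^2$, whether $\theta_0$ or $\Theta$ is held fixed.
\item We have $\Phi-\Phi_*(\Theta)\le k^C$ on $\cG$, and $\Phi-\Phi_*(\Theta)\ge cn/k^2$ on $\cT_1\setminus\cT_{1/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $z\in\cG$. In the ordinary coordinates of the $z_j$-plane, the gradient of $\Phi$ is $o(N_j)$ and the Hessian is at least $-o(N_j)$, uniformly in $j$. This gradient equals $N_jz_j/(4\beta)+O(N_j)$, so $r_j\le C$. By \eqref{eq:Phihat}, the function $z_j\mapsto U_1(r_j)$ has gradient $O(\kappa)$ and Hessian at least $-O(\kappa)$ at our point. This forces $r_j=\bar r+O(\kappa)$. Since $N_{k-1}=o(N)$, we also get $(U_1+U_3)'(r_k)=o(1)$, that is, $r_k=r_*+o(1)$.

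Put $T_j=\partial_\delta U_2(r_j,r_{j+1},\delta_j)$. The derivatives in $\theta_0,\dots,\theta_{k-1}$ give
\[
3T_0=\tfrac14\lambda r_0\sin\theta_0+o(1),\qquad3N_jT_j=N_{j-1}T_{j-1}+o(N_j)\quad(1\le j<k).
\]
Thus $|T_j|\le\frac23|T_{j-1}|+o(1)$, and $|T_j|\le C\lambda|\sin\theta_0|+o(1)$ for all $j$. By \eqref{eq:U2'} and the choice of $\lambda$, we get $|\sin\delta_j|\le\frac1{10}|\sin\theta_0|+o(1)$. By \eqref{eq:U2},
\[
-o(N_j)\le\partial_{\theta_j}^2\hat\Phi\le\frac{\kappa^4\bar r^4}{24}N_j\big(9\cos\delta_j+2+O(\kappa)\big),
\]
so $\delta_j$ is not near $\pm\pi$. Hence $|\delta_j|\le\frac15|\sin\theta_0|+o(1)$, and (a) follows.

(b) On $\cT_1$ we have $\cos\delta_j\ge\frac12$. By \eqref{eq:U2}, the Hessian of $U_2$ is at least $c\kappa^4d\delta^2-C\kappa^2(dr^2+dr'^2)$. As $U_1''\ge c$, the first three terms of \eqref{eq:Phihat} have Hessian at least
\[
c\kappa^4\Big(\sum_{j\le k}N_j\,dr_j^2+\sum_{j<k}N_j\,d\delta_j^2\Big).
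\]
At fixed $\theta_0$, the fourth term is linear. At fixed $\Theta$, its Hessian is bounded in absolute value by
\[
C\lambda N_0\Big(|dr_0|+\sum_j3^{-j}|d\delta_j|\Big)^2\le C\lambda\Big(N_0\,dr_0^2+\sum_jN_j\,d\delta_j^2\Big),
\]
because $3^{-j}N_0\le N_j$. This is absorbed when $\lambda$ is small.

(c) At fixed $\Theta$, we have $\partial_{r_j}\hat\Phi=N_j(U_1'(r_j)+O(\kappa))$ and $\partial_{\delta_j}\hat\Phi=N_j(\partial_\delta U_2+O(\lambda))$ on $\cT_1$. The first derivative has the sign of $r_j-\bar r$ when $|r_j-\bar r|\ge\Delta/4$, and the second has the sign of $\delta_j$ when $|\delta_j|\ge1/4$. So the minimum on each slice is attained in $\cT_{1/4}$, and (b) gives the lower bound. On $\cG$, the gradient of $\hat\Phi$ in $(r,\delta)$ has length at most $k^C\sqrt n$, by \eqref{eq:theta}. Strong convexity then gives the upper bound.
\end{proof}

If a point of $\cT_1$ is moved by a distance at most $\log n$, then each of $r_j,\theta_j,\delta_j,\Theta$ changes by $o(1)$. The function $\Phi_*$ is $Cn$-Lipschitz and $d\Theta=3^{-k}d\theta_k$, so $\Phi_*(\Theta)$ changes by $O(1/n)$. We use these facts whenever we pass between $z$, $\zeta(\sigma)$ and $\zeta(\sigma^x)$. When coordinates are applied to a configuration $\sigma$, they are evaluated at $\zeta(\sigma)$.

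Let $\Omega_0=\{\sigma:\zeta(\sigma)\in\cT_{3/4}\}$. The preceding propositions give $\nu(\Omega_0)\to1$. We need much more, since even polynomially rare slips of the gears could undo the work of the motor.

\begin{prop}\label{prop:conf}
For large $n$, we have $\nu(\Omega\setminus\Omega_0)\le n^4e^{-n^{1/4}}$.
\end{prop}

\begin{proof}
We flatten $\mu$ along the tube and run a De Giorgi-type iteration over level sets. Let $w=e^{\Phi_*(\Theta)}$ on $\Omega_0$ and $w=0$ elsewhere, and let $\mu'=w\mu$. For $B\subseteq\Omega_0$, the number $\mu'(B)$ is within a constant factor of
\begin{equation}\label{eq:muprime}
\int_{\cT_1}\mu_z(\sigma\in B,\ \sigma\text{ is close to }z)\,e^{\Phi_*(\Theta(z))-\Phi(z)}\,dz .
\end{equation}
Let $\partial\Omega_0$ consist of the points of $\Omega_0$ that have a neighbor outside $\Omega_0$. The volume of $\cT_1$ is at most $(Cn)^{k+1}$, so Proposition \ref{prop:land}(c) gives
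\begin{equation}\label{eq:bdry}
\mu'(\partial\Omega_0)\le e^{-2\sqrt n}.
\end{equation}

\emph{Step 1: small sets.} We claim that
\begin{equation}\label{eq:FK}
\mu[F^2]\le\sqrt n\,\cD(F)\quad\text{if $F$ is supported in a set $B\subseteq\Omega$ with }\mu'(B)\le e^{-n^{1/4}}.
\end{equation}
Otherwise, after normalization, Proposition \ref{prop:soft} applies to $m=F^2\mu$ and gives
\[
\int_{\cG}\mu_z(\sigma\in B,\ \sigma\text{ is close to }z)\,\bar m(dz)\ge\tfrac12 .
\]
Every $\sigma$ counted here lies in $\Omega_0$, and $\bar m$ has density at most one. By \eqref{eq:muprime} and Proposition \ref{prop:land}(c), we get $\mu'(B)\ge ce^{-k^C}$, which is a contradiction.

\emph{Step 2: flux through a level.} Let $g=\nu/\mu'$ on $\Omega_0$ and $g=\infty$ elsewhere, so that $\mu'(g\ge t)\le1/t$. For an edge $e=\{\sigma,\sigma^x\}\subseteq\Omega_0$, let $g_-\le g_+$ be the values of $g$ at its ends, and put $c_e=\mu(\sigma)p_x(\sigma)\min\{w(\sigma),w(\sigma^x)\}$. For some constant $C_1\ge1$, the flux along $e$ out of either end lies between $c_eg$ and $(1+C_1/n)c_eg$, with $g$ evaluated at that end. Let $\cC_t$ be the set of these edges for which $g_-\le t<g_+$. The balance of fluxes and \eqref{eq:bdry} give
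\begin{equation}\label{eq:cut}
\sum_{\cC_t}c_eg_+\le Q(g>t)=Q(g\le t)\le\Big(1+\frac{C_1}n\Big)\sum_{\cC_t}c_eg_-+te^{-\sqrt n}.
\end{equation}
Call an edge \emph{flat} if $g_+-g_-\le2C_1g_-/n$. On the other edges, the term $C_1g_-/n$ is absorbed by half of $g_+-g_-$. Therefore
\begin{equation}\label{eq:cut2}
\sum_{\cC_t}c_e(g_+-g_-)\le\frac{4C_1}n\sum_{e\in\cC_t\text{ flat}}c_eg_-+2te^{-\sqrt n}.
\end{equation}

\emph{Step 3: iteration.} Put $\nu_l=\nu(4^l\le g<4^{l+1})$ and $\bar\nu_l=\nu_{l-1}+\nu_l+\nu_{l+1}$. Let $n^{1/4}\le l\le3n^{1/4}$ and $I=[4^l/2,\,8\cdot4^l]$, and let $T(t)=\operatorname{dist}(t,\mathbb R\setminus I)$, with $T(\infty)=0$. The flat edges that belong to some $\cC_t$ with $t\in I$ satisfy $\sum c_eg_-\le n\bar\nu_l$. Each of them belongs to $\cC_t$ for a set of $t$ of length at most $C4^l/n$. Integrating \eqref{eq:cut2} over $I$, we obtain
\[
\sum_ec_e\big(T(g_+)-T(g_-)\big)^2\le C4^l\bar\nu_l/n+C16^le^{-\sqrt n}.
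\]
Take $F=T(g)\sqrt w$. By \eqref{eq:bdry} and the slow variation of $w$,
\[
\cD(F)\le C4^l\bar\nu_l/n+C16^le^{-\sqrt n}+C\mu[F^2]/n .
\]
On the other hand, $\mu[F^2]\ge c4^l\nu_l$, and \eqref{eq:FK} applies to $F$. Hence
\[
\nu_l\le Cn^{-1/2}\bar\nu_l+e^{-\sqrt n/2}.
\]
Iterating this inequality, we get $\bar\nu_l\le e^{-n^{1/4}}$ for $l=\lfloor2n^{1/4}\rfloor$.

Fix this $l$, and let $t=4^l$ and $B=\{g>t\}$, which contains $\Omega\setminus\Omega_0$. The flat edges contribute at most $n\bar\nu_l$ to $\sum_{\cC_t}c_eg_-$. By \eqref{eq:cut2}, the other edges contribute at most $2n\bar\nu_l+nte^{-\sqrt n}$. So \eqref{eq:cut} gives $Q(B)\le Cne^{-n^{1/4}}$. Finally, \eqref{eq:FK} and \eqref{eq:fisherB}, applied to $\one_B\sqrt\rho$, give $\nu(B)\le Cn^{-1/2}\nu(B)+Cn^{5/2}Q(B)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first compute the torque. The law of a block under $\mu_z$ depends only on the vector $\eta$ of its fields $\ell_x(z)$, which lies in $\mathbb R$ or $\mathbb R^2$. Denote this law by $\mu^\eta$, and let $q_x(\sigma)=\min\{1,\mu^\eta(\sigma^x)/\mu^\eta(\sigma)\}$ be its Metropolis rates. For a tangent vector $\dot\eta$, let $v_{\eta,\dot\eta}$ be the function of $\mu^\eta$-mean zero on the block that solves
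\begin{equation}\label{eq:poisson}
\sum_xq_x\nabla_xv_{\eta,\dot\eta}=-\dot\eta\cdot\partial_\eta\log\mu^\eta .
\end{equation}
It is linear in $\dot\eta$ and continuous in $\eta$. Define a continuous $1$-form by
\[
\cA_\eta(\dot\eta)=\mu^\eta\Big[\sum_xq_x^2\,\nabla_xv_{\eta,\dot\eta}\Big].
\]
For a single spin, $\cA$ is a form on $\mathbb R$, so its integral over a closed path vanishes. The dimers are included in the model because they behave differently.

\begin{prop}\label{prop:dimer}
If $h$ is large, then the form $\cA$ of a dimer is smooth near $\eta=0$, and $d\cA\ne0$ there.
\end{prop}

\begin{proof}
Number the states $++,\,-+,\,+-,\,--$ as $1,2,3,4$. Their probabilities are proportional to $1,a,b,\gamma ab$, where
\[
a=e^{-2\beta(h+1)-2\eta_1},\qquad b=e^{-2\beta(h+2)-2\eta_2},\qquad\gamma=e^{4\beta}.
\]
We use $(a,b)$ as coordinates. For large $h$, the oriented edges $12,13,24,34$ have rates $q_e=a,b,\gamma b,\gamma a$, and the reverse rates equal one. Their conductances $\omega_e$, that is, the probability of the initial state times the rate, are proportional to $a,b,\gamma ab,\gamma ab$. Thus $\cA(\dot\eta)=\sum_e\omega_e(q_e-1)\nabla_ev$, where $\nabla_e$ denotes the increment along $e$.

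Let $\Gamma=(1-\gamma)(a-b)/(2+\gamma a+\gamma b)$, and define
\[
f_1=0,\qquad f_2=a-\gamma b\Gamma-1,\qquad f_3=b+\gamma a\Gamma-1,\qquad f_4=a+\gamma b-(1+\gamma b)\Gamma-2 .
\]
On the four edges, $q_e-1-\nabla_ef$ equals $\gamma b\Gamma,\,-\gamma a\Gamma,\,\Gamma,\,-\Gamma$. Hence $\omega_e(q_e-1-\nabla_ef)$ is a constant current around the square, and it is orthogonal to every gradient. By \eqref{eq:poisson},
\[
\cA(\dot\eta)=\sum_e\omega_e\nabla_ef\,\nabla_ev=\sum_{l=1}^4f_l\;\dot\eta\cdot\partial_\eta\mu^\eta(l),\qquad\text{so that}\qquad d\cA=\sum_{l=2}^4df_l\wedge d\mu^\eta(l).
\]
All these functions are rational in $(a,b)$ and regular at the origin. Up to $O(a^2+b^2)$, the coefficients of $da\wedge db$ in the three terms are
\[
-a+\tfrac12\gamma(1-\gamma)(a-2b),\qquad b+\tfrac12\gamma(1-\gamma)(2a-b),\qquad\tfrac12\gamma(1+\gamma)(a-b).
\]
Their sum is $-(1-\gamma)^2(a-b)$. At $\eta=0$ we have $b=e^{-2\beta}a$, so this sum dominates the error when $h$ is large.
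\end{proof}

By Stokes' theorem, for small $\kappa$ the form of a dimer satisfies
\begin{equation}\label{eq:tau}
\tau:=\frac1{2\pi}\oint_{|\eta|=\kappa r_*}\cA\ne0 .
\end{equation}
Let $\tilde\nu$ be the probability measure proportional to $\nu/\Lambda$. It is within a constant factor of both $\nu$ and $\pi$. Outside $\Omega_0$, the angle $\Theta$ in the next statement may be defined arbitrarily.

\begin{prop}\label{prop:uniform}
Under $\tilde\nu$, the law of $\Theta$ converges to the uniform distribution on the circle.
\end{prop}

\begin{proof}
Let $\Psi$ be a smooth function on the circle, and let $\psi=\Psi'$. It suffices to show that $\tilde\nu[\psi(\Theta)]\to0$.

Call a family $\alpha=(\alpha_x)$ of functions on $\Omega$ \emph{antisymmetric} if $\alpha_x(\sigma^x)=-\alpha_x(\sigma)$, and put $\mathcal J(\alpha)=\nu[\sum_xp_x(1+\vep_x)\alpha_x]$. For such a family, $\nu[\sum_xp_x\alpha_x]=-\frac12\sum_x\mu[p_x\alpha_x\nabla_x\rho]$. By the Cauchy--Schwarz inequality and the bounds $\cI(\nu)\le C/n$ and $\vep_x\le C/n$,
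\begin{equation}\label{eq:J}
|\mathcal J(\alpha)|^2\le\frac Cn\,\nu\Big[\sum_x\alpha_x^2\Big].
\end{equation}
By \eqref{eq:stat}, $\mathcal J$ vanishes on gradients. We construct a family $\alpha$ for which $\mathcal J(\alpha)$ can be computed, and then show that it is almost a gradient.

\emph{Step 1: the family $\alpha$.} Let $X$ be the vector field $\dot z_j=i\,3^{j-k}z_j$. Its flow preserves the Lebesgue measure and all the $r_j$ and $\delta_j$, and $X\Theta=3^{-k}$. Let $v_z(\sigma)$ be the sum over all blocks of $v_{\eta,\dot\eta}$, with $\eta=\eta(z)$ and $\dot\eta=X\eta$. By \eqref{eq:poisson}, $\sum_xq_x\nabla_xv_z=-X\log\mu_z$. Define
\[
\alpha_x(\sigma)=\frac{\EE\big[\one_{\cT_1}(z)\,\psi(\Theta(z))\,q_x\nabla_xv_z\,\big|\,\sigma\big]}{p_x(\sigma)}
=\frac1{\mu(\sigma)p_x(\sigma)}\int_{\cT_1}\psi(\Theta)\,\mu_z(\sigma)\,q_x\nabla_xv_z\,e^{-\Phi}\,dz .
\]
This family is antisymmetric, by detailed balance for $\mu$ and for $\mu_z$. It is bounded, and $|\alpha_x|\le C3^{j-k}$ on ring $j$ and link $j$. Consequently,
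\begin{equation}\label{eq:rest}
\sum_{x\notin\text{motor}}|\alpha_x|\le C\sum_{j<k}3^{j-k}N_j=o(n).
\end{equation}
Since the flow of $X$ preserves $\cT_1$, integration by parts has no boundary term, and it gives
\begin{equation}\label{eq:div}
\sum_xp_x\alpha_x=\EE\big[\one_{\cT_1}(z)\big(3^{-k}\psi'(\Theta)-\psi(\Theta)X\Phi\big)\,\big|\,\sigma\big]=o(1)
\end{equation}
uniformly in $\sigma$. Here we used that $X\Phi=O(3^{-k}n+k^3/n)$ on $\cT_1$, by \eqref{eq:Phihat}.

\emph{Step 2: the value of $\mathcal J(\alpha)$.} When $r_k=r_*$, the field $\eta$ and the velocity $\dot\eta$ of a motor block $\mathsf b$ with angle $\varphi_{\mathsf b}$ depend only on its type (ring vertex or dimer) and on $\theta_k-\varphi_{\mathsf b}$. Write $v(\theta_k-\varphi_{\mathsf b},\sigma_{\mathsf b})$ for the corresponding solution of \eqref{eq:poisson}, suppressing the type.

Propositions \ref{prop:soft} and \ref{prop:land}(a) apply to $\nu$, and the blocks are independent under $\mu_z$. By Chebyshev's inequality, for each type and each continuous periodic $f$,
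\begin{equation}\label{eq:LLN}
\frac1N\sum_{\mathsf b}f(\theta_k-\varphi_{\mathsf b},\sigma_{\mathsf b})\longrightarrow\int_0^{2\pi}\mu^{\eta(\theta)}[f(\theta,\cdot)]\,\frac{d\theta}{2\pi}\qquad\text{in $\nu$-probability}.
\end{equation}
We have $\beta\nabla_xH=2\sigma_x\ell_x(\zeta)-2\|a_x\|^2+\beta\nabla_x\Hd$, so $q_x=p_x+o(1)$ when $\sigma$ and $z$ are close. Hence, with $\nu$-probability $1-o(1)$,
\begin{equation}\label{eq:alpha}
\alpha_x=\psi(\Theta)\,\nabla_xv(\theta_k-\varphi_{\mathsf b},\sigma_{\mathsf b})+o(1)
\end{equation}
uniformly over the motor blocks $\mathsf b$ and $x\in\mathsf b$, where $\nabla_x$ acts only on the second argument. Combine \eqref{eq:eps} with \eqref{eq:rest}--\eqref{eq:alpha}, taking $f=\sum_xq_x^2\nabla_xv$ in \eqref{eq:LLN}. The limit there is zero for ring $k$ and $\tau$ for the dimers. We obtain
\begin{equation}\label{eq:Jalpha}
\mathcal J(\alpha)=\nu\Big[\frac1\Lambda\sum_xp_x^2\alpha_x\Big]+o(1)=\tau\,\nu\Big[\frac N\Lambda\,\psi(\Theta)\Big]+o(1).
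\end{equation}

\emph{Step 3: approximation by a gradient.} Fix $s>0$. For each type, choose a function $\tilde v$ that is smooth and periodic in the angle and satisfies $|\tilde v-v|\le s$. Let $W(\sigma,\theta)=\sum_{\mathsf b}\tilde v(\theta-\varphi_{\mathsf b},\sigma_{\mathsf b})$, the sum being over the motor blocks. By \eqref{eq:LLN}, $N^{-1}\partial_\theta W(\sigma,\theta_k)$ converges in $\nu$-probability to a constant $\omega$. Define
\[
u(\sigma)=\psi(\Theta)\,W(\sigma,\theta_k)-\omega N3^k\,\Psi(\Theta)\qquad\text{if }\zeta(\sigma)\in\cT_1,
\]
and $u(\sigma)=0$ otherwise. On $\Omega_0$ we have $\nabla_x\theta_k=O(1/n)$ and $\nabla_x\Theta=3^{-k}\nabla_x\theta_k$. Taylor's formula gives, with constants depending on $s$,
\[
\nabla_xu=\psi(\Theta)\Big(\one_{\{x\in\text{motor}\}}\nabla_x\tilde v(\theta_k-\varphi_{\mathsf b},\sigma_{\mathsf b})+\big(\partial_\theta W-\omega N\big)\nabla_x\theta_k\Big)+O(1/n),
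\]
where $\mathsf b$ is the block of $x$. The second term in the parentheses is bounded and tends to zero in probability, uniformly in $x$. Outside $\Omega_0$ we use $|u|\le n^C$ and Proposition \ref{prop:conf}. With \eqref{eq:rest} and \eqref{eq:alpha}, this gives
\[
\nu\Big[\sum_x(\alpha_x-\nabla_xu)^2\Big]\le Cs^2n+o(n),
\]
where $C$ does not depend on $s$. By \eqref{eq:stat} and \eqref{eq:J}, $|\mathcal J(\alpha)|\le Cs+o(1)$. Since $s$ is arbitrary, \eqref{eq:tau} and \eqref{eq:Jalpha} give $\tilde\nu[\psi(\Theta)]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with (b). For small $s>0$, let $B=\{\sigma\in\Omega_0:|\theta_0|\ge s\}$. Propositions \ref{prop:soft}, \ref{prop:land}(a) and \ref{prop:uniform} give
\[
\pi(\Omega\setminus B)\le C\tilde\nu(|\Theta|\le2s)+o(1)\le Cs+o(1).
\]
Under $\bar\mu$ restricted to $\cT_1$, the conditional density of $\theta_0$ given $(r,\delta)$ is proportional to $\exp(\frac14\lambda N_0r_0\cos\theta_0+o(1))$, by \eqref{eq:Phihat}. Since $r_0\ge\bar r/2$ and $N_0\ge cn$,
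\[
\mu(B)\le2\bar\mu\big(z\in\cT_1,\ |\theta_0|\ge s/2\big)\le e^{-c_sn}.
\]
After renaming $s$, this proves (b). The bound on the relative entropy follows from \eqref{eq:entropy}.

For (c), let $A$ consist of the vertices of ring $0$ with $|\varphi|\le\frac12$. Under $\mu_z$, their spins are independent with means $\tanh(r_0\cos(\theta_0-\varphi))$. For $z\in\cT_1$, these means are all at least $c$ if $\theta_0$ is within $\frac12$ of zero, and all at most $-c$ if $\theta_0$ is within $\frac12$ of the opposite point of the circle. The first event has $\bar\mu$-probability $1-o(1)$, by the preceding paragraph and Proposition \ref{prop:soft} with $m=\mu$. The second has $\bar\nu$-probability at least $c$, by Propositions \ref{prop:land}(a) and \ref{prop:uniform}. Now (c) follows from Proposition \ref{prop:soft}, Chebyshev's inequality and $\pi\ge c\nu$.

For (a), we first show that $\bar\mu$ conditioned on $\cT_1$ has Poincar\'e constant at most $n^C$. Use the coordinates $(\theta_0,r,\delta)$. Gradients change by a factor of at most $n^C$, and the Jacobian $\prod_jr_j$ varies by a factor of at most $C^k\le n^C$. So it suffices to treat the density proportional to $e^{-\hat\Phi}$.

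Given $\theta_0$, the Poincar\'e constant is at most one. Indeed, by the Brascamp--Lieb inequality \cite{BL}, this holds for every density on a convex set whose potential has Hessian at least one, and Proposition \ref{prop:land}(b) applies. The conditional mean $\bar f(\theta_0)$ of a function $f$ satisfies
\[
|\bar f'(\theta_0)|\le\EE\big[|\partial_{\theta_0}f|\,\big|\,\theta_0\big]+Cn\Var(f\mid\theta_0)^{1/2}.
\]
The marginal density of $\theta_0$ is even and decreasing in $|\theta_0|$, so the Cauchy--Schwarz inequality gives $\EE(\bar f(\theta_0)-\bar f(0))^2\le C\,\EE\bar f'(\theta_0)^2$. These three estimates prove the claim.

Now let $F$ be a nonconstant function on $\Omega$, and let $f(z)=\mu_z[F]$. Shift and scale $F$ so that $\int_{\cT_1}f\,d\bar\mu=0$ and $\mu[F^2]=1$. Then $\Var_\mu(F)\le1$, and it remains to show that $\cD(F)\ge n^{-C}$. We may assume that $\cD(F)\le n^{-1/2}$, so that Proposition \ref{prop:soft} applies to $F^2\mu$. By \eqref{eq:a}, $\|\nabla f\|^2\le Ck\Var_{\mu_z}(F)$. Using the claim and \eqref{eq:prod}, which holds for every function $F$, we conclude that
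\[
\frac12\le\int_{\cT_1}\mu_z[F^2]\,d\bar\mu=\int_{\cT_1}\big(\Var_{\mu_z}(F)+f^2\big)\,d\bar\mu\le n^C\,\cD(F).\qedhere
\]
\end{proof}

\section{Concluding remarks}

The failure in Theorem \ref{thm:main} is due entirely to the term $p_x/\Lambda$ in \eqref{eq:eps}, which arises from choosing uniformly among the eligible spins. The rejection-free chain, which flips $x$ with probability exactly $p_x/\Lambda$, is reversible with respect to $\Lambda\pG$. Its stationary probabilities are thus within a factor $e^{2K}$ of the Gibbs probabilities for every Hamiltonian satisfying \eqref{eq:K}. The two algorithms have spin-flip probabilities that agree up to a factor $1+O(1/n)$, and yet their stationary distributions for \eqref{eq:model} are asymptotically singular. By Theorem \ref{thm:pos}(a), the difference does not show in the conditional law of any fixed number of spins.

Our example is designed for the purpose and says nothing about typical instances. It also lives on a dense graph, and we do not know whether the relative entropy can be of order $n$ on graphs of bounded degree. By Theorem \ref{thm:pos}(a), such graphs could not be broken into components of size $o(\log n)$ by removing $o(n)$ vertices. Finally, we have not optimized the exponent in Theorem \ref{thm:main}(a). Theorem \ref{thm:pos}(b) shows that it must be at least one, and it would be interesting to determine its smallest possible value.

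\end{document}
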